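# Bounding Sign-Constrained Networks Beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

*Networks with one hidden layer, nonnegative weights and values in $[0,1]$ are shown to extrapolate, however many hidden units they have. Within this class, the values of a Lipschitz network near a path along which all inputs increase determine it on the whole box spanned by the path. A confidence envelope is constructed that is valid for every network size. At points of such boxes away from the data its width is $O(1/\log n)$ for $n$ observations. For nondegenerate networks this rate is optimal and, if the data region is convex, no valid envelope shrinks outside the closure of these boxes. For $d$ Gaussian inputs with a common factor and independent parts of size $\rho\le1$, bounding a 1-Lipschitz network to within a small $\varepsilon$ on a whole cube takes $(d/\rho)^{\Theta(1/\varepsilon)}$ observations in the worst case, provided that $d/\rho\ge\varepsilon^{-2}$. With monotonicity alone the number required is exponential in $d$.*

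## Introduction

Process data seldom fill the space of inputs. Temperatures, pressures and flows tend to rise together, so the observations lie near a curve. A monitoring system, however, is most needed when the process leaves that curve.

Kay and Ungar (2000) fit monotonic relationships with a one-hidden-layer network whose weights have prescribed signs, and surround the fit with a confidence envelope. Their method, MSQUID, aims to enclose every function that could have produced the data. They obtain an approximate envelope by fixing the number of hidden units and linearizing. They work with a single input, and caution that the envelope should not be used outside the range of the data.

With several inputs, one would expect this caution to be unavoidable once the number of units is unrestricted. An unconstrained network can be changed freely away from the data while hardly changing on it. A monotonic function with positive slopes can be given a small bump anywhere.

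Sign-constrained networks with one hidden layer behave differently. Observations near a single increasing path determine the network on the entire box spanned by that path. This holds even though the competing networks may have any number of units, of any steepness. We find how fast a valid envelope can shrink there, and we show that for correlated Gaussian inputs the sample size needed is only polynomial in the number of inputs. All guarantees assume that the true function belongs to the network class.

The article first defines the estimate and the envelope, and describes the width of the envelope in three regions. Examples follow, including the case of many inputs. We then explain the mechanism and discuss related work. The theorems are stated in full and proved in the Appendix.

## Computing the Estimate

Let $\mathcal N$ be the set of functions $g:\mathbb R^d\to[0,1]$ of the form

$$g(x)=\sum_{j=1}^{n_h}\psi_j(w_j\cdot x),\qquad w_j\ge0,\quad w_j\ne0, \tag{1}$$

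where $n_h$ is any integer and each *profile* $\psi_j$ is nondecreasing. Inequalities between vectors are coordinatewise. Biases and output weights are absorbed in the profiles. Because the MSQUID sigmoid is odd, its sign constraints give exactly this form for the input to the output node. A network that is bounded only on an operating box can be put in $\mathcal N$ by rescaling it and holding each profile constant outside the range used on that box.

We observe

$$y_i=\Phi(f(x_i))+\epsilon_i,\qquad i=1,\dots,n,$$

where $f\in\mathcal N$ and $n\ge2$. The output function $\Phi$ is known and has a continuous positive derivative on $[0,1]$. It may be the identity or an output sigmoid. The inputs are independent and identically distributed. The errors are independent $N(0,\sigma^2)$ variables, independent of the inputs, with $\sigma$ known.

Fix $0<\alpha\le1/8$. Call $g\in\mathcal N$ *consistent* if

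$$\Big|\sum_{x_i\in S}\big(y_i-\Phi(g(x_i))\big)\Big|\le\tau\sqrt{n_S},\qquad \tau=\sigma\sqrt{2\log\frac{4(n+1)^{2d}}{\alpha}}, \tag{2}$$

for every half-space and every axis-parallel box $S$. Here $n_S$ is the number of inputs in $S$. Any consistent network may serve as the estimate.

The number of units need not be selected. For any input distribution, with probability at least $1-\alpha-1/n$, every consistent $g$ satisfies

$$\mathbb E\,\big(g(X)-f(X)\big)^2\le C\sqrt{d\log n/n}, \tag{3}$$

where $X$ is a new input and $C$ depends only on $\sigma$, $\alpha$ and $\Phi$.

## Computing the Envelope

The envelope at $x$ is the interval from the infimum to the supremum of $g(x)$ over all consistent $g$. It is *honest*: for every $f\in\mathcal N$ and every $n$, with probability at least $1-\alpha$, it contains $f$ at all points simultaneously. Applying $\Phi$ gives an envelope for the mean response.

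Suppose that the inputs lie in a bounded open set $D$ and have a density that is bounded above and away from zero on $D$. An *increasing path* is a $C^2$ curve whose coordinates all have strictly positive derivatives. Define

$$H(D)=\bigcup\,\{x:a<x<b\},$$

where the union is over all pairs $a,b$ joined by an increasing path in $D$. This open set contains $D$. If $D$ is convex, $H(D)$ consists of all points that lie strictly between two points of $D$ in the coordinatewise order.

Lipschitz constants will refer to the maximum norm. Call $f\in\mathcal N$ *nondegenerate* if:

- it is Lipschitz, with $0<\inf f$ and $\sup f<1$; and
- one of its units has all weights strictly positive and a profile with a continuous positive derivative.

A sigmoid network with one fully connected unit, and with range bounded away from 0 and 1, is nondegenerate. For each such $f$, the widths have the following orders (Theorem 2).

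| Location of $x$ | Width of our envelope | Lower bound for every honest envelope |
|---|---|---|
| In $D$ | at most $(\log n/n)^{1/(d+2)}$ | $n^{-1/(d+2)}$ |
| In $H(D)$, outside $\overline D$ | at most $1/\log n$ | $1/\log n$ |
| Outside the closure of $H(\operatorname{conv}D)$ | at most 1 | a positive constant |

For convex $D$ the table covers every point except those on the boundaries of $D$ and $H(D)$. The second row is the main result. It is empty when $d=1$, so the effect cannot be seen with a single input.

## Examples

### Simple Examples

Let $D$ be any thin neighborhood of an increasing path from $(0,\dots,0)$ to $(1,\dots,1)$, such as the record of a plant start-up. Then $H(D)$ contains the unit cube. The envelope shrinks to zero even at a corner where some inputs are at their lowest and the others at their highest.

If $D$ is the unit disk, $H(D)$ adds the regions between the disk and the corners $(1,-1)$ and $(-1,1)$ of the enclosing square. The other two corner regions are not determined.

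### Application: Many Correlated Inputs

Suppose that $d\ge2$ inputs share one common factor:

$$X=T\mathbf 1+\rho Z,\qquad T\sim N(0,1),\quad Z\sim N(0,I_d),\quad 0<\rho\le1, \tag{4}$$

where $T$ and $Z$ are independent and $\mathbf 1=(1,\dots,1)$. We want bounds throughout the cube $[-\frac12,\frac12]^d$. Most corners of this cube lie about $\sqrt d/(2\rho)$ standard deviations from the center of the input distribution.

For 1-Lipschitz networks, small $\varepsilon$ and $d/\rho\ge\varepsilon^{-2}$, Theorem 3 shows that the worst-case sample size needed for an honest envelope of width $\varepsilon$ is

$$(d/\rho)^{\Theta(1/\varepsilon)}.$$

For fixed accuracy this is polynomial in $d$ and $1/\rho$. An envelope that must cover all 1-Lipschitz monotonic functions needs at least $c\exp(d/(64\rho^2))$ observations merely to have width below $1/30$.

## Analysis

Suppose that $a\le x\le b$ and $w\ge0$. Then $w\cdot x$ lies between $w\cdot a$ and $w\cdot b$. Each hidden unit is therefore evaluated at $x$ within the range that it has already covered on the segment from $a$ to $b$.

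This does not by itself determine $g(x)$, because the units are not observed separately and their number is unlimited. Lemma 1 supplies the missing step. It replaces every profile by a polynomial approximation and expresses the resulting sum at $x$ through derivatives of the network along the segment. The formula does not involve the weights.

A polynomial of degree $K$ resolves a profile to about $1/K$ and amplifies errors by $e^{CK}$. Since Eq. 3 makes the errors a negative power of $n$, we can take $K$ proportional to $\log n$. Monotonicity then turns bounds on smoothed values into pointwise bounds.

The results have limits. The rate $1/\log n$ is slow, although it cannot be improved. We have not optimized the constants or given an efficient algorithm for the envelope. For nonconvex $D$, we do not settle the points between $H(D)$ and $H(\operatorname{conv}D)$. The bounds inside $D$ differ by a logarithmic factor.

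## Discussion

### Related work

Daniels and Velikova (2010) show that one sign-constrained hidden layer cannot approximate every monotonic function of two inputs. Mikulincer and Reichman (2022) and Sartor et al. (2025) obtain universality with three hidden layers. Those works treat the restriction to one layer as a defect. Here it is the source of the extrapolation, which cannot hold for a universal class.

Envelopes based on monotonicity alone are developed by Dümbgen (2003) and, for several inputs, by Datta et al. (2024). The first row of our table has the familiar rate for that problem. Residual tests such as Eq. 2 follow Davies and Kovac (2001). Equation 3 is a standard type of bound for convex combinations of units (compare Barron, 1993). None of these results makes an envelope shrink away from the data.

Extrapolation guarantees are known under other structural assumptions. These include additivity (Dong and Ma, 2023), noise that enters before a monotonic transformation (Shen and Meinshausen, 2025), and analyticity (Demanet and Townsend, 2019; see also Adcock et al., 2026). Our networks have arbitrary interactions, and the competitors may be discontinuous. Logarithmic rates also occur in random coefficient models whose regressors have limited range (Gaillac and Gautier, 2022).

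The closest ideas come from mathematical physics. The spectrum of a network in $\mathcal N$ lies in the positive orthant and its negative. Uniqueness on $H(D)$ is therefore a form of the double cone and timelike tube theorems (Vladimirov, 1960; Borchers, 1961), and we do not claim that principle as new. Laurent and Léautaud (2019) prove logarithmic stability for related wave equations. We borrow their strategy of propagating low-frequency bounds with exponentially small errors. Our contributions are the connection with sign constraints, the pointwise envelopes with matching lower bounds, and the sharp dependence on dimension.

## Conclusions

For a Lipschitz network with one hidden layer and known range, the sign constraints have three consequences:

- Honest envelopes can be formed without knowing the number of units.
- They shrink on every box spanned by an increasing path in the data region.
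- For the correlated inputs of Eq. 4, fixed accuracy on a whole cube requires only polynomially many observations.

For these networks, the range of the data is best understood in terms of the order on the inputs.

## Notation

$d,\ n,\ n_h$ = numbers of inputs, observations and hidden units

$f,\ g$ = true network and competing network

$D,\ H(D)$ = data region and union of the boxes spanned by its increasing paths

$\partial_z$ = derivative along the vector $z$, which need not have unit length

$*$ = convolution

$c,\ C$ = positive constants whose values may change

## Literature Cited

Adcock, B., S. Brugiapaglia, and X. Wang, "Into the Danger Zone: Stable Extrapolation in High-Dimensional Function and Operator Learning," arXiv:2609.36709 (2026).

Barron, A. R., "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Trans. Inform. Theory*, **39**, 930 (1993).

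Borchers, H. J., "Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre," *Nuovo Cimento*, **19**, 787 (1961).

Cheney, E. W., *Introduction to Approximation Theory*, McGraw-Hill, New York (1966).

Daniels, H., and M. Velikova, "Monotone and Partially Monotone Neural Networks," *IEEE Trans. Neural Networks*, **21**, 906 (2010).

Datta, P., S. Mukherjee, and B. Sen, "Optimal Confidence Bands for Shape-Restricted Regression in Multidimensions," preprint (2024).

Davies, P. L., and A. Kovac, "Local Extremes, Runs, Strings and Multiresolution," *Ann. Statist.*, **29**, 1 (2001).

Demanet, L., and A. Townsend, "Stable Extrapolation of Analytic Functions," *Found. Comput. Math.*, **19**, 297 (2019).

Devroye, L., L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York (1996).

Dong, K., and T. Ma, "First Steps Toward Understanding the Extrapolation of Nonlinear Models to Unseen Domains," *Proc. ICLR* (2023).

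Dümbgen, L., "Optimal Confidence Bands for Shape-Restricted Curves," *Bernoulli*, **9**, 423 (2003).

Esseen, C.-G., "Fourier Analysis of Distribution Functions," *Acta Math.*, **77**, 1 (1945).

Gaillac, C., and E. Gautier, "Adaptive Estimation in the Linear Random Coefficients Model When Regressors Have Limited Variation," *Bernoulli*, **28**, 504 (2022).

Hörmander, L., *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin (1983).

Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Laurent, C., and M. Léautaud, "Quantitative Unique Continuation for Operators with Partially Analytic Coefficients. Application to Approximate Control for Waves," *J. Eur. Math. Soc.*, **21**, 957 (2019).

Mikulincer, D., and D. Reichman, "Size and Depth of Monotone Neural Networks: Interpolation and Approximation," arXiv:2207.05275 (2022).

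Sartor, D., A. Sinigaglia, and G. A. Susto, "Advancing Constrained Monotonic Neural Networks: Achieving Universal Approximation Beyond Bounded Activations," *Proc. ICML* (2025).

Shen, X., and N. Meinshausen, "Engression: Extrapolation Through the Lens of Distributional Regression," *J. R. Stat. Soc. B*, **87**, 653 (2025).

Vladimirov, V. S., "Construction of Envelopes of Holomorphy for Domains of a Special Type," *Dokl. Akad. Nauk SSSR*, **134**, 251 (1960).

## Appendix: Where and How Fast the Envelope Shrinks

Along the line $t\mathbf 1$, all the arguments in Eq. 1 tend to $\pm\infty$ together. We may therefore move constants between profiles so that

$$\psi_j\ge0,\qquad \sum_j\sup\psi_j\le1.$$

Writing each profile as the integral of the indicators of its superlevel sets shows that $g$ is a mixture of half-space indicators, with total mass at most 1. We count $\mathbb R^d$ as a half-space.

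### Honesty and Eq. 3

Half-spaces and boxes pick out at most $2(n+1)^{2d}$ subsets of the inputs. A Gaussian tail bound and a union bound show that $f$ is consistent with probability at least $1-\alpha$. This proves honesty.

On that event let $g$ be consistent, and put $\Delta_i=\Phi(g(x_i))-\Phi(f(x_i))$. Then

$$\Big|\sum_{x_i\in S}\Delta_i\Big|\le2\tau\sqrt{n_S} \tag{A1}$$

for every set $S$ in Eq. 2. The difference $u=g-f$ is a signed mixture of half-space indicators, with total mass at most 2. Hence

$$c\sum_iu(x_i)^2\le\sum_i\Delta_iu(x_i)\le4\tau\sqrt n.$$

Also, $u^2$ is a signed mixture of indicators of intersections of two half-spaces, with total mass at most 4. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996), with probability at least $1-1/n$ the empirical and true probabilities of all such sets differ by at most $C\sqrt{d\log n/n}$. Equation 3 follows.

### Three lemmas

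A *multiplier of degree $N$* is an operator on functions on $[-1,1]$ that multiplies the Chebyshev coefficients of order at most $N$ by fixed numbers in $[-1,1]$ and deletes the rest.

**Lemma 1.** *Let $a<b$ and $a\le x\le b$. Put $x_0=(a+b)/2$, $v=(b-a)/2$ and $z=x-x_0$. Suppose that*

$$F(y)=\sum_j\Psi_j\big(w_j\cdot(y-x_0)\big),$$

*where the $\Psi_j$ are smooth, $w_j\ge0$ and $w_j\cdot v=1$. Then $w_j\cdot z\in[-1,1]$, and every multiplier $P$ of degree $N$ satisfies*

$$\Big|\sum_j(P\Psi_j)(w_j\cdot z)\Big|\le C^{N+1}\sum_{k=0}^N\frac1{k!}\max_{|t|\le1}\big|\partial_z^kF(x_0+tv)\big|,$$

*with an absolute constant $C$.*

*Proof.* The first claim holds because $-v\le z\le v$. Expand in powers of the argument:

$$(P\Psi)(\beta)=\sum_{k=0}^N\beta^k\int_{-1}^1\Psi(s)\,p_k(s)\,ds.$$

The function $p_k$ is a combination of the functions $T_i(s)/\sqrt{1-s^2}$ with $k\le i\le N$, where $T_i$ is the Chebyshev polynomial. It is therefore orthogonal to all polynomials of degree less than $k$. The absolute values of the coefficients of $T_i$ sum to at most $3^i$, so $\|p_k\|_1\le C^{N+1}$.

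Taylor's formula at $-1$, with integral remainder, now gives

$$\int\Psi p_k=\int\Psi^{(k)}q_k,\qquad \|q_k\|_1\le\frac{2^k}{k!}\|p_k\|_1,$$

where $q_k$ does not depend on $\Psi$. Since $\partial_z^kF(x_0+tv)=\sum_j(w_j\cdot z)^k\Psi_j^{(k)}(t)$, we obtain the identity

$$\sum_j(P\Psi_j)(w_j\cdot z)=\sum_{k=0}^N\int_{-1}^1q_k(t)\,\partial_z^kF(x_0+tv)\,dt.$$

The bound follows. ∎

The next lemma is a local form of the smoothing argument of Esseen (1945).

**Lemma 2.** *Let $f,g\in\mathcal N$, with $f$ $L$-Lipschitz. Fix $x$ and $t_1,\theta>0$, and let $\Theta\ge0$ be a random variable with $\mathbb E\Theta\le\theta$. Suppose that for each $|t|\le t_1$ there are numbers $G_f(t)$ and $G_g(t)$, differing by at most $\zeta$, such that*

$$\mathbb E\,h\big(x+(t-\Theta)\mathbf 1\big)\le G_h(t)\le\mathbb E\,h\big(x+(t+\Theta)\mathbf 1\big),\qquad h=f,g. \tag{A2}$$

*Then $|g(x)-f(x)|\le C(\zeta+L\theta+\theta/t_1)$, with an absolute constant $C$.*

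*Proof.* We may assume that $8\theta\le t_1$. Put

$$u(t)=(g-f)(x+t\mathbf 1),\qquad \Lambda=2/t_1,\qquad M=\sup_t\big(|u(t)|-\Lambda|t|\big).$$

Then $|u(0)|\le M$, and we may assume that $M>0$. Choose $t_0$ with $|u(t_0)|-\Lambda|t_0|\ge0.9M$, and put $U=|u(t_0)|$. Then $|t_0|\le t_1/2$, and for all $t$,

$$|u(t)|\le\tfrac{10}9U+\Lambda|t-t_0|.$$

Suppose that $u(t_0)>0$; the other case is symmetric. Take $t=t_0+4\theta$. With probability at least $3/4$ we have $\Theta\le4\theta$, and then monotonicity of $g$ gives $u(t-\Theta)\ge U-4L\theta$. Otherwise $u(t-\Theta)\ge-\frac{10}9U-\Lambda\Theta$. Therefore

$$\zeta\ge\mathbb E\,u(t-\Theta)-2L\theta\ge\tfrac{17}{36}U-6L\theta-\Lambda\theta.$$

Since $M\le\frac{10}9U$, the result follows. ∎

Say that a smooth, compactly supported function $\varphi$ has *type $(A,K)$* if

$$\|\partial^\beta\varphi\|_1\le(AK)^{|\beta|}\qquad\text{for all }|\beta|\le K.$$

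A *bump of radius $r$* means $r^{-d}\chi(y/r)$, where $\chi$ is a fixed smooth probability density supported in $\{|y|_1\le1\}$.

**Lemma 3.** *Given $d$ and $\eta>0$, there are constants $A\ge1$, $c$ and $C$ with the following property. For every integer $K\ge1$ there is a probability density $\varphi_K$, supported in $\{|y|_1\le\eta\}$, such that $c\varphi_K$ has type $(A,K)$ and $\int|y|_1\varphi_K\le C/K$.*

*Proof.* We use a standard cutoff (Hörmander, 1983). Let $\chi_K$ be the indicator of $\{|y|_1\le\eta/2\}$ convolved with $K$ bumps of radius $\eta/(4K)$. It equals 1 on $\{|y|_1\le\eta/4\}$. Placing at most one derivative on each bump gives $|\partial^\beta\chi_K|\le(CK)^{|\beta|}$ for $|\beta|\le K$.

Let $\kappa\ge0$ be a Schwartz function with $\kappa(0)>0$ and compactly supported Fourier transform. Normalize $K^d\kappa(Ky)\chi_K(y)$ to have integral 1. Before normalization its integral is bounded below uniformly in $K$, which gives the moment bound. Bernstein's inequality in $L^1$ and the product rule give the type. ∎

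### Extrapolation to $H(D)$

**Theorem 1.** *Let $D$ be bounded and open, and let $Q\subset H(D)$ be compact. There is a constant $C=C(D,Q)$ such that, whenever $f,g\in\mathcal N$ and $f$ is $L$-Lipschitz,*

$$\sup_Q|g-f|\le\frac{C(1+L)}{\log(2+1/\delta)},\qquad \delta=\int_D|g-f|.$$

*In particular, if $\delta=0$ then $g=f$ on $H(D)$.*

*Proof.* Call a point $x$ *controlled* if there is an $\eta>0$ with the following property. For every $A\ge1$ there is a $C$ such that

$$|(u*\varphi)(x)|\le e^{CK}\int_D|u|+Ce^{-K} \tag{A3}$$

for all differences $u$ of two members of $\mathcal N$, all integers $K\ge d$, and all $\varphi$ of type $(A,K)$ supported in $\{|y|_1\le\eta\}$.

Translating $\varphi$ shows that the controlled points form an open set $\Omega$. It also shows that $\eta$ and $C$ can be chosen uniformly on compact subsets of $\Omega$. We have $D\subset\Omega$, because $\|\varphi\|_\infty\le\|\partial_1\cdots\partial_d\varphi\|_1\le(AK)^d$.

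**Step 1: from a segment to its box.** Suppose that $a<b$ and that the segment from $a$ to $b$ is controlled with a common radius $\eta$. We show that every $x$ with $a\le x\le b$ is controlled with radius $\eta/2$. Use the notation of Lemma 1, and let $\varphi$ have type $(A,K)$ and support in $\{|y|_1\le\eta/2\}$.

We first replace $\varphi$ by a smoother function. Put $r=\min\{\eta/6,\,1/(27eA)\}$, let $m$ be the bump of radius $r/K$, and let $I$ be the unit point mass at the origin. Expand $I=(m+(I-m))^{*3K}$. Every term contains either at least $2K$ factors $m$ or at least $K$ factors $I-m$. Thus

$$I=m^{*2K}*\nu+(I-m)^{*K}*\nu',$$

where $\nu$ and $\nu'$ have total variation at most $27^K$.

Put $\tilde\varphi=\varphi*m^{*2K}*\nu$. It is supported in $\{|y|_1\le\eta\}$. Each factor $I-m$ can be replaced in an $L^1$ bound by $r/K$ times one derivative. Hence

$$\|\varphi-\tilde\varphi\|_1\le27^K(r/K)^K(AK)^K\le e^{-K}.$$

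Write $u=\sum_j\psi_j(w_j\cdot y)$, allowing negative profiles, with $w_j\cdot v=1$ and $\sum_j\|\psi_j\|_\infty\le2$. Let $\Psi_j$ and $\tilde\Psi_j$ be the corresponding profiles of $u*\varphi$ and $u*\tilde\varphi$, centered at $x_0$. Then

$$\|\Psi_j-\tilde\Psi_j\|_\infty\le e^{-K}\|\psi_j\|_\infty,\qquad \|\Psi_j^{(K)}\|_\infty\le(|v|_1AK)^K\|\psi_j\|_\infty.$$

By Jackson's theorem (Cheney, 1966), if $N\ge2K$ then a function $\Psi$ on $[-1,1]$ is within $(\pi/N)^K\|\Psi^{(K)}\|_\infty$ of a polynomial of degree $N$. Take $N=C_1K$, with an integer $C_1\ge\max\{2,\,e\pi|v|_1A\}$.

Let $P$ be the de la Vallée Poussin multiplier of degree $2N$. It reproduces polynomials of degree $N$ and has norm at most 3. Therefore $|P\tilde\Psi_j-\Psi_j|\le7e^{-K}\|\psi_j\|_\infty$ on $[-1,1]$. Lemma 1 gives

$$|(u*\varphi)(x)|\le14e^{-K}+C^{2N+1}\sum_{k=0}^{2N}\frac1{k!}\max_{|t|\le1}\big|(u*\partial_z^k\tilde\varphi)(x_0+tv)\big|. \tag{A4}$$

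To bound the sum, write

$$\partial_z^k\tilde\varphi=\big(\varphi*\nu*\partial_z^km^{*K}\big)*m^{*K}.$$

Distribute the $k$ derivatives so that each bump receives at most $2C_1$. The function in parentheses then has $L^1$ norm at most $27^K(C_2K)^k$, where $C_2$ does not depend on $K$.

For any positive integer $M$, the last factor $m^{*K}$ has type $(A_M,MK)$ with $A_M$ independent of $K$. To see this, place at most $M$ derivatives on each bump. Equation A3 on the segment, applied with order $MK$, therefore bounds the maximum in Eq. A4 by

$$27^K(C_2K)^k\Big(e^{C_MK}\int_D|u|+C_Me^{-MK}\Big).$$

Since $\sum_k(C_2K)^k/k!\le e^{C_2K}$, we obtain

$$|(u*\varphi)(x)|\le14e^{-K}+e^{C_3K}\Big(e^{C_MK}\int_D|u|+C_Me^{-MK}\Big),$$

where $C_3$ does not depend on $M$. Choosing $M\ge C_3+1$ proves Eq. A3 at $x$.

**Step 2: from a path to its box.** Let $\gamma:[0,1]\to D$ be an increasing path from $a$ to $b$. For $0\le s\le1$ put

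$$\gamma_s(t)=(1-s)\gamma(t)+s\big(a+t(b-a)\big).$$

All coordinates of $\gamma_s'$ are at least some $v_0>0$, and $|\gamma_s'|_\infty$ and $|\gamma_s''|_\infty$ are at most some $B$, uniformly in $s$.

We may assume that $\Omega\ne\mathbb R^d$. Measure distances in the maximum norm. Let $r_s$ be the distance from $\gamma_s$ to the complement of $\Omega$. It is continuous in $s$, and $r_0>0$.

Suppose that $r_s=r$ is positive and small, and put $\ell=\sqrt{r/B}$. For $\ell\le t\le1-\ell$, the chord from $\gamma_s(t-\ell)$ to $\gamma_s(t+\ell)$ stays within $B\ell^2/2<r$ of the path. By Step 1 its box lies in $\Omega$. That box contains the ball of radius $v_0\ell$ about $\gamma_s(t)$. The remaining points of the path are within $B\ell$ of $a$ or $b$. Thus

$$r\ge\min\big\{v_0\sqrt{r/B},\ r_0-\sqrt{Br}\big\}.$$

This fails for all sufficiently small $r>0$. By continuity, $r_s$ never reaches zero. The segment $\gamma_1$ is therefore controlled, and Step 1 gives $H(D)\subset\Omega$.

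**Step 3: pointwise bounds.** Choose $t_1>0$ so that the closed $t_1$-neighborhood of $Q$ lies in $\Omega$. Take $\varphi_K$ from Lemma 3, with the radius $\eta$ of this neighborhood. For $x\in Q$ put

$$G_h(t)=(h*\varphi_K)(x+t\mathbf 1).$$

Equation A2 holds with $\Theta=|Y|_\infty$, where $Y$ has density $\varphi_K$. Lemma 2 and Eq. A3 give

$$|g(x)-f(x)|\le C\Big(e^{CK}\delta+e^{-K}+\frac{1+L}K\Big).$$

For small $\delta>0$, take $K$ to be the integer part of a small multiple of $\log(1/\delta)$. For $\delta=0$, let $K\to\infty$. For the remaining values of $\delta$, use $|g-f|\le1$. ∎

### Optimal widths

**Theorem 2.** *Let the inputs lie in a bounded open set $D$ and have a density bounded above and away from zero on $D$. Let $n$ be sufficiently large.*

*(a) If $f\in\mathcal N$ is Lipschitz, then with probability at least $1-\alpha-2/n$ our envelope has width at most $C(\log n/n)^{1/(d+2)}$ on a given compact subset of $D$, and at most $C/\log n$ on a given compact subset of $H(D)$.*

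*(b) If $f$ is nondegenerate, then every honest envelope has, with probability at least $1/2$, width at a given point $x$ of at least*

- *$cn^{-1/(d+2)}$ for every $x$;*
- *$c/\log n$ if $x\notin\overline D$;*
- *$c$ if $x$ is outside the closure of $H(\operatorname{conv}D)$.*

*The constants do not depend on $n$.*

*Proof.* (a) The second bound follows from Eq. 3 and Theorem 1.

For the first, put $h=(\log n/n)^{1/(d+2)}$. Apply a Chernoff bound to a grid of side $h/2$. With probability at least $1-1/n$, every cube $x\pm[0,h]^d$ with $x$ in the compact set then contains at least $cnh^d$ inputs. Monotonicity and Eq. A1 give, for every consistent $g$,

$$|g(x)-f(x)|\le Ch+C\tau/\sqrt{nh^d}\le Ch.$$

(b) We use the usual two-point argument. Suppose that $g\in\mathcal N$ and

$$n\,\mathbb E\big(g(X)-f(X)\big)^2\le c \tag{A5}$$

for a sufficiently small $c$. By Pinsker's inequality, the laws of the data under $f$ and $g$ differ by at most $1/4$ in total variation. Under $f$, an honest envelope then contains both $f(x)$ and $g(x)$ with probability at least $3/4-2\alpha\ge1/2$.

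Let $B$ be a cube of side $\ell$ that contains $D$ and $x$. Let $\psi(w\cdot y)$ be the unit given by nondegeneracy, and choose $\kappa>0$ with $\psi'\ge\kappa$ on $w\cdot B$.

Let $q$ be an even trigonometric polynomial of degree at most $2m$ whose Fourier coefficients are nonnegative and sum to 1. Put $\lambda=4m/(\ell\min_iw_i)$ and

$$u(y)=\frac\kappa\lambda\cos\big(\lambda w\cdot(y-x)\big)\prod_{i=1}^dq\Big(\frac{y_i-x_i}\ell\Big)=\frac\kappa\lambda\sum_k\pi_k\cos\big(\lambda w^k\cdot(y-x)\big).$$

Here $w^k=w+k/(\ell\lambda)$, and $(\pi_k)$ is a symmetric probability distribution on integer vectors with $|k|_\infty\le2m$. Thus $w^k>0$ and $\sum_k\pi_kw^k=w$.

Subtract $\kappa s$ from the profile $\psi(s)$, and add units with weights $w^k$ and profiles

$$\pi_k\Big(\kappa s+\frac\kappa\lambda\cos\lambda(s-w^k\cdot x)\Big).$$

Hold each added or subtracted profile constant outside the range that its argument takes on $B$. All resulting profiles are nondecreasing, and the new network $g$ equals $f+u$ on $B$. Its infimum and supremum differ from those of $f$ by at most $\kappa/\lambda$, so $g\in\mathcal N$ for large $m$. Moreover, $g(x)-f(x)=c/m$.

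Take $q(s)=\big(\sin(ms/2)/(m\sin(s/2))\big)^2$. Then $\mathbb E\,u(X)^2\le Cm^{-d-2}$, so Eq. A5 holds with $m$ of order $n^{1/(d+2)}$. If $x\notin\overline D$, take $q(s)=\cos^{2m}s$ instead. Then $|u|\le Ce^{-cm}$ on $D$, so Eq. A5 holds with $m$ of order $\log n$.

Finally, let $E=\operatorname{conv}D$. The set $H(E)$ is the intersection of the open convex sets $E+(0,\infty)^d$ and $E-(0,\infty)^d$. These sets meet, so the closure of $H(E)$ is the intersection of their closures.

If $x$ lies outside that closure, the separation theorem gives a nonzero $w\ge0$ with $w\cdot x>\sup_Dw\cdot y$ or $w\cdot x<\inf_Dw\cdot y$. Add to $f$ a small continuous nondecreasing function of $w\cdot y$ that vanishes on $D$ but not at $x$. The resulting network is in $\mathcal N$ and gives the same law of the data. ∎

### Dependence on the number of inputs

**Theorem 3.** *Let the inputs follow Eq. 4, with $d\ge2$. Let $0<\varepsilon\le1/200$ and $Q=[-\frac12,\frac12]^d$. The following hold with constants that depend only on $\sigma$, $\alpha$ and $\Phi$.*

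*(a) If $f\in\mathcal N$ is $L$-Lipschitz and $n\ge(d/(\rho\varepsilon))^{C/\varepsilon}$, then with probability at least $1-\alpha-1/n$ our envelope has width at most $C(1+L)\varepsilon$ throughout $Q$.*

*(b) If $d/\rho\ge\varepsilon^{-2}$ and $n\le c(d/\rho)^{1/(400\varepsilon)}$, there are a 1-Lipschitz $f\in\mathcal N$ and a point of $Q$ at which every honest envelope has width at least $\varepsilon$ with probability at least $1/2$.*

*(c) If $n\le c\exp(d/(64\rho^2))$, the conclusion of (b) holds with width $1/30$ for every envelope that is honest over all 1-Lipschitz monotonic functions with values in $[0,1]$.*

*Proof.* (a) Let $g$ be consistent. Put

$$u=g-f,\qquad \delta^2=\mathbb E\,u(X)^2,\qquad K=\lceil1/\varepsilon\rceil,\qquad \rho'=\min(\rho,\varepsilon).$$

Normalize all weights by $w\cdot\mathbf 1=1$. Take the one-dimensional kernel $\varphi=\varphi_K$ of Lemma 3 with $\eta=1$, and regard it also as a measure on the line $s\mathbf 1$.

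Let $\gamma$ and $\gamma'$ be the centered normal laws on $\mathbb R$ with standard deviations $\rho$ and $\rho'$. Expand

$$\gamma'^{\otimes d}=\big(\gamma+(\gamma'-\gamma)\big)^{\otimes d}.$$

Let $\Gamma$ be the sum of the terms with at most $m=\lceil e^3AK\rceil$ factors $\gamma'-\gamma$.

We first show that this truncation changes each profile very little. On a unit with weights $w$, convolutions with $\varphi*\gamma'^{\otimes d}$ and $\varphi*\Gamma$ act by Fourier multipliers that differ by $\hat\varphi(\xi)R(\xi)$. All terms of the expansion have nonnegative Fourier transforms, so $0\le R\le1$. Each omitted term has at least $m+1$ factors $\gamma'-\gamma$, which gives

$$R(\xi)\le\frac1{(m+1)!}\Big(\sum_i\big(1-e^{-\rho^2w_i^2\xi^2/2}\big)\Big)^{m+1}\le\frac{|\xi|^{m+1}}{(m+1)!}.$$

The last inequality uses $1-e^{-s^2/2}\le|s|$ and $\sum_iw_i=1$. It is the reason why $m$ does not depend on $d$.

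Also $|\hat\varphi(\xi)|\le\min\{1,\,C(AK/|\xi|)^K\}$. On a unit step, the two convolutions therefore differ uniformly by at most

$$\int|\hat\varphi(\xi)|R(\xi)\frac{d\xi}{|\xi|}\le Ce^{-K},$$

as one sees by splitting the integral at $|\xi|=eAK$. Each profile is a constant plus a mixture of steps. The uniform errors of all profiles of $u$ thus sum to at most $Ce^{-K}$.

Next we bound the derivatives of $F=u*\varphi*\Gamma$. The measure $\Gamma$ is a signed sum of at most $(2d+1)^m$ Gaussian product laws. Each has standard deviation $\rho'$ in at most $m$ coordinates and $\rho$ in the others. Its density is at most $(\rho/\rho')^m$ times that of $\gamma^{\otimes d}$. Applying $\partial_z^k$ multiplies this density by a Hermite polynomial whose $L^2$ norm is at most $\sqrt{k!}\,(|z|_2/\rho')^k$.

Put $V(t)^2=\mathbb E\,u(t\mathbf 1+\rho Z)^2$. For $z\in[-1,1]^d$ and $|t|\le1$, the Cauchy–Schwarz inequality gives

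$$|\partial_z^kF(t\mathbf 1)|\le(2d+1)^m(\rho/\rho')^{m/2}\sqrt{k!}\,(\sqrt d/\rho')^k\int\varphi(s)V(t-s)\,ds. \tag{A6}$$

The integral is at most $CK\delta$, because $\|\varphi\|_\infty\le CK$ and the density of $T$ is bounded below on $[-2,2]$.

Let $P$ be the Jackson multiplier of degree $K$,

$$(P\Psi)(\cos\omega)=\mathbb E\,\Psi(\cos(\omega+\vartheta)).$$

Here the density of $\vartheta$ is an even nonnegative trigonometric polynomial of degree at most $K$, with $\mathbb E|\vartheta|\le C/K$. This operator has norm 1.

For $h=f,g$, let $\Psi_j^h$ be the profiles of $h*\varphi*\gamma'^{\otimes d}$, and let $w_j^h$ be their weights. For $x\in Q$ and $|t|\le1/2$ put

$$G_h(t)=\sum_j(P\Psi_j^h)\big(w_j^h\cdot(x+t\mathbf 1)\big).$$

Since $|w_j^h|_2\le1$, Eq. A2 holds with $\Theta=|\vartheta|+|Y|+\rho'|W|$, where $Y$ has density $\varphi$, $W$ is standard normal, and the three variables are independent. Thus $\mathbb E\Theta\le C\varepsilon$.

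Apply Lemma 1 to $F$, with $a=-\mathbf 1$ and $b=\mathbf 1$. The truncation bound and Eq. A6 give

$$|G_g(t)-G_f(t)|\le Ce^{-K}+(d/\rho')^{CK}\delta.$$

By Eq. 3 and the assumption on $n$, the right side is at most $C\varepsilon$. Lemma 2 proves (a).

(b) Split the coordinates into groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For an input $y$, let $p$ and $q$ be the two group means, and put $t=(p+q)/2$ and $z=(p-q)/2$. Under Eq. 4, $z$ is centered normal with variance at most $2\rho^2/d$. Let $x\in Q$ equal $1/2$ on the first group and $-1/2$ on the second. At $x$ we have $t=0$ and $z=1/2$.

Put $m=2\lfloor1/(200\varepsilon)\rfloor$, $\lambda=\pi m$ and

$$\psi(s)=\frac12+\frac{\arctan s}{2\pi},\qquad \Psi(s)=\frac1{8\pi\lambda}\Big(\frac{\sin s}s\Big)^2\cos\lambda s.$$

The function $(\sin s/s)^2$ is at most $2/(1+s^2)$, and its derivative is at most $8/(1+s^2)$ in absolute value. Hence $|\Psi'|\le\psi'$.

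For $0\le j\le m$ let $\pi_j=2^{-m}\binom mj$ and $s_j=t+(1-2j/m)z$. Each $s_j$ is a convex combination of $p$ and $q$. Therefore

$$f=\sum_j\pi_j\psi(s_j),\qquad g=f+\sum_j(-1)^j\pi_j\Psi(s_j)$$

both belong to $\mathcal N$ and are 1-Lipschitz.

At $x$, all terms of the second sum have the same sign, and $|s_j|\le1/2$. Thus

$$|g(x)-f(x)|\ge\frac{0.9}{8\pi^2m}\ge\varepsilon.$$

At a general point, the second sum is $2^{-m}$ times an $m$th difference of $\Psi$ with step $2z/m$. The function $\Psi$ has exponential type $\lambda+2\le2\pi m$, so Bernstein's inequality gives $|g-f|\le(2\pi|z|)^m$. Since $(2m-1)!!\le m^m$,

$$\mathbb E\big(g(X)-f(X)\big)^2\le(8\pi^2\rho^2m/d)^m\le(\rho/d)^{m/2}.$$

The last step uses $m\le1/(100\varepsilon)$ and $\rho/d\le\varepsilon^2$. As $m\ge1/(200\varepsilon)$, Eq. A5 holds, and (b) follows.

(c) With the same notation, take

$$f=\psi(t),\qquad g=\psi\big(\max\{t,\ p-\tfrac14\}\big).$$

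Both are monotonic and 1-Lipschitz, and $f\in\mathcal N$. They differ at $x$ by $\arctan(1/4)/(2\pi)>1/30$. They agree unless $z>1/4$, which has probability at most $\exp(-d/(64\rho^2))$. The two-point argument of Eq. A5 applies again and proves (c). ∎
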